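# EXACT GAINS FROM BANDWIDTH PERTURBATION FOR GAUSSIAN KERNEL DENSITY ESTIMATION ON THE TORUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study kernel density estimators in which every observation has its own bandwidth, within a factor $1\pm\delta$ of a common value. The kernel is Gaussian, and the density is positive, nonconstant and twice continuously differentiable on the $d$-dimensional torus. Perturbations with $\delta\ll n^{-2/(d+4)}$ have no first-order effect. For $n^{-2/(d+4)}\ll\delta\le(\log n)^{-d-2}$ they improve the convergence rate, and we find the smallest attainable integrated squared error, with its exact constant, in every dimension. The error follows three different laws, for $d\le3$, $d=4$ and $d\ge5$. We also find the minimax rate for data-driven perturbations and attain it with a zeroth-order rule. Some $\delta$ in this range achieves the unrestricted minimax rate for Sobolev smoothness $s>2$ if and only if $s(d-4)<2d$.

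## 1 INTRODUCTION

Kernel density estimators with a nonnegative kernel are widely used in statistics and in simulation input modeling, partly because the estimate is itself a density from which one can sample. Their accuracy is governed by the bandwidth. For a smooth density in dimension $d$, the best common bandwidth gives a squared error of order $n^{-4/(d+4)}$.

Two lines of work try to get more out of the bandwidth. The first estimates the best common value as accurately as possible (Sheather and Jones 1991; Hall and Marron 1991). Li et al. (2023) evaluate the kernel at perturbed bandwidths, regress the results on the squared bandwidth, and use the slope in a plug-in rule. They leave open the best possible convergence rate, the multivariate case and higher-order kernels. Their algorithm attaches a separate bandwidth to each observation, but only as a probe. The final estimator returns to a common bandwidth, and hence to the rate $n^{-4/(d+4)}$.

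The second line keeps separate bandwidths in the final estimator (Breiman et al. 1977). The square root law of Abramson (1982) and its refinements (Jones et al. 1994) reduce the bias. Giné and Sang (2010) prove that data-driven versions attain minimax sup-norm rates where the density is bounded below, for four derivatives in any dimension and for six on the line. These bandwidths differ from one another by factors that do not tend to one. Devroye and Lugosi (2000) show that an unrestricted location-dependent bandwidth cannot be tuned to match its $L_1$ oracle.

In this paper, we determine how much is gained by keeping a *vanishing* perturbation, of relative size $\delta$, in the final estimator. We use the Gaussian kernel and a positive, nonconstant $C^2$ density on the torus. Such a perturbation leaves the leading bias unchanged, but it can cancel most of the sampling noise. Suppose that $\lambda=\log(\delta n^{2/(d+4)})\to\infty$ and $\delta\le(\log n)^{-d-2}$. We show that the smallest squared error is asymptotic, in probability, to a constant times

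$$\frac1{n\delta^{d/2}}\quad(d\le3),\qquad \frac{\lambda^2}{n\delta^2}\quad(d=4),\qquad \Big(\frac{\lambda^{(d-2)/2}}{n\delta^2}\Big)^{4/d}\quad(d\ge5).$$

The constant is explicit for $d=4$. In each other dimension it is explicit up to one universal number, defined by a variational problem. A data-driven rule attains it whenever its pilot estimator has an error of smaller order.

Several ideas are borrowed. Fitting a nonnegative estimator to a high-order pilot is due to Doosti and Hall (2016), who perturb the weights or locations of the observations. Our constant for $d\le3$ is a second-order analogue of the taut string energy of Lifshits and Setterqvist (2015). Dimension four is critical for the same reason as in the membrane model (Kurt 2009). We use none of the rate statements of Li et al. (2023).

Section 2 formulates the problem and states the limit. Section 3 gives the estimator and reduces the choice of bandwidths to a convex problem. Section 4 solves that problem asymptotically. Section 5 derives the oracle and minimax results, and Section 6 concludes.

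## 2 SETTING AND MOTIVATION

Let $X_1,\ldots,X_n$ be i.i.d. with law $P$ and density $f$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $P_n$ be their empirical measure and $\xi=P_n-P$. We write $\|\cdot\|$ for the $L^2$ norm, $R(g)=\|g\|^2$, and $\mathcal Fg(k)=\int g(x)e^{-ik\cdot x}dx$, where $k\in2\pi\mathbb Z^d$ on the torus. The periodized Gaussian kernel $K_h$ has $\mathcal FK_h(k)=e^{-h^2|k|^2/2}$. For $\mathbf h=(h_1,\ldots,h_n)$, define

$$\hat f_{\mathbf h}(x)\triangleq\frac1n\sum_{i=1}^nK_{h_i}(x-X_i).\tag{1}$$

We write $\hat f_h$ when all bandwidths equal $h$. Let $\mathcal H(h,\delta)=[(1-\delta)h,(1+\delta)h]^n$ and $\mathcal H_\delta=\bigcup_{h>0}\mathcal H(h,\delta)$. The oracle error is

$$\mathcal E_n(\delta)\triangleq\inf_{\mathbf h\in\mathcal H_\delta}\|\hat f_{\mathbf h}-f\|^2.\tag{2}$$

No rule with values in $\mathcal H_\delta$ can do better, even one that knows $f$.

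Very small perturbations do not help. For $\mathbf h\in\mathcal H(h,\delta)$ and $\delta\le1/2$, we have $|K_{h_i}-K_h|\le C\delta K_{2h}$. Hence $\|\hat f_{\mathbf h}-\hat f_h\|\le C\delta\|\hat f_h\|\le C\delta(\|\hat f_h-f\|+\|f\|)$. Letting $h\to\infty$ shows that $\mathcal E_n(0)\le\|f-1\|^2$. Therefore, for small $\delta$,

$$0\le\mathcal E_n(0)^{1/2}-\mathcal E_n(\delta)^{1/2}\le C\delta.\tag{3}$$

This is negligible on the classical scale when $\delta=o(n^{-2/(d+4)})$. We study the other side of this threshold.

**Assumption 1** The density $f$ is twice continuously differentiable and $m\triangleq\min f>0$. The sequence $\delta=\delta_n$ satisfies $\lambda\triangleq\log(\delta n^{2/(d+4)})\to\infty$ and $\delta\le(\log n)^{-d-2}$.

Define the rate

$$\rho\triangleq\begin{cases}(n\delta^{d/2})^{-1},&d\le3,\\ \big(\lambda^2/(n\delta^2)\big),&d=4,\\ \big(\lambda^{(d-2)/2}/(n\delta^2)\big)^{4/d},&d\ge5.\end{cases}\tag{4}$$

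Under Assumption 1, $n^{-1}\ll\rho\ll n^{-4/(d+4)}$.

Two universal constants are needed. For a distribution $\zeta$ on an open cube $Q$ and a positive function $p$, let $N(\zeta,Q,p)$ be the infimum of $\int_Q(\zeta+\Delta u)^2$ over all $u$ with $|u|\le p$ and $\zeta+\Delta u\in L^2(Q)$. With $\dot W$ denoting Gaussian white noise, put

$$\kappa_d\triangleq\lim_{D\to\infty}D^{-d}\,\mathbb EN\big(\dot W,(0,D)^d,1\big),\qquad d\le3.\tag{5}$$

Theorem 2 shows that this limit exists in $(0,\infty)$. For real Schwartz functions $v$ on $\mathbb R^d$, let $\mathcal Q(v)=(2\pi)^{-d}\int|\mathcal Fv(k)|^2|k|^{-4}dk$, and put

$$\sigma_d^2\triangleq\sup\{\mathcal Q(v):\|v\|_1\le1,\ \mathcal Fv(k)=0\text{ for }|k|>1\},\qquad d\ge5.\tag{6}$$

This is finite because $|\mathcal Fv|\le1$. Finally, with $J_f=\int f^{(4-2d)/(4-d)}$ for $d\le3$, let

$$a_*\triangleq\begin{cases}\Big(\dfrac{4d\,\kappa_dJ_f}{(4-d)R(\Delta f)}\Big)^{(4-d)/4},&d\le3,\\[2mm] \dfrac1{\pi^2m},&d=4,\\[2mm] \Big[\dfrac{4\sigma_d^2}{(d-4)m}\Big(\dfrac{2(d^2-16)}{d(d-2)}\Big)^{(d-2)/2}\Big]^{4/d},&d\ge5.\end{cases}\tag{7}$$

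Our main result, Theorem 5, is that under Assumption 1 and for nonconstant $f$,

$$\frac{\mathcal E_n(\delta)}{\rho}\ \longrightarrow\ \frac{a_*R(\Delta f)}{\min(d,4)}\qquad\text{in probability}.\tag{8}$$

## 3 KERNEL DENSITY ESTIMATOR WITH PERTURBED BANDWIDTHS

Algorithm 1 chooses the perturbation from the data. Its pilot is the intercept of a polynomial fit of $\hat f_g(x)$ against $g^2$, as in the generalized jackknife of Schucany and Sommers (1977). No derivative of the kernel enters its definition.

---

**Algorithm 1** Kernel density estimator with fitted perturbations

**Input:** the sample, a perturbation size $\delta$ and a smoothness index $s>2$.

**Pilot estimation:** with $g=n^{-1/(2s+d)}$ and $q=\lceil s/2\rceil$, compute $\tilde f=\sum_{j=1}^q(-1)^{j-1}\binom qj\hat f_{g\sqrt j}$.

**Bandwidth fitting:** choose $\hat{\mathbf h}\in\mathcal H_\delta$ that minimizes $\|\hat f_{\mathbf h}-\tilde f\|$ to within $1/n$.

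**Output:** the density estimator $\hat f_{\hat{\mathbf h}}$.

---

To analyze (2) and Algorithm 1, we first describe the functions that (1) can produce. In the rest of this section and in Section 4, we fix $a,\theta>0$ and set

$$h=(a\rho)^{1/4},\qquad t=\theta\delta h^2,\qquad\Omega_0=(\log n)/h,\qquad\gamma=2(d+4)/d.$$

Constants $c,C$ do not depend on $n$. Assumption 1 and (4) give

$$nh^d\ge c(\log n)^{2d+4};\qquad\text{for }d\ge4,\quad (nh^d)^{-1}\le C\delta^2/\lambda\quad\text{and}\quad\delta^2=\rho\,e^{(\gamma+o(1))\lambda}.\tag{9}$$

For a Schwartz function $\psi$ and $T\ge1$, let $\psi_T$ be the function on $\mathbb T^d$ with Fourier coefficients $\psi(k/T)$. By Poisson summation, for every $M$,

$$|\psi_T(x)|\le C_MT^d(1+T|x|)^{-M},\tag{10}$$

uniformly over bounded sets of Schwartz functions. Fix a smooth radial $\chi$ with values in $[0,1]$, equal to one for $|k|\le1$ and zero for $|k|\ge2$. Since $\mathbb E|\mathcal F\xi(k)|^2\le1/n$,

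$$\mathbb E\|K_h*(\xi-\chi_\Omega*\xi)\|^2\le C(nh^d)^{-1}e^{-h^2\Omega^2/2}.\tag{11}$$

If $Z$ is a sum of independent centered variables bounded by $B$, Bernstein's inequality gives

$$\mathbb P(Z>x)\le\exp\Big(-\frac{x^2}{2\operatorname{Var}Z+2Bx/3}\Big),\qquad(\mathbb E|Z|^p)^{1/p}\le C_p\big(\sqrt{\operatorname{Var}Z}+B\big).\tag{12}$$

The next theorem shows that perturbing the bandwidths amounts to adding the Laplacian of an arbitrary function bounded by about $\delta h^2f$.

**Theorem 1** Suppose Assumption 1 holds, and fix $\eta\in(0,1)$. For large $n$, the following statements hold with probability at least $1-n^{-2}$. For every $\mathbf h\in\mathcal H(h,\delta)$, there is a function $u$ with $|u|\le(1+\eta)\delta h^2f$ such that

$$\|\hat f_{\mathbf h}-K_h*(P_n+\Delta u)\|\le1/n.\tag{13}$$

Conversely, for every $u$ with $|u|\le(1-\eta)\delta h^2f$, some $\mathbf h\in\mathcal H(h,\delta)$ satisfies (13).

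*Proof.* Let $\mathcal T$ be the space of real trigonometric polynomials with frequencies $|k|\le\Omega_0$. Give it the norm $P|g|$, and denote the dual norm by $\|\cdot\|_*$. Since $g=\chi_{\Omega_0}*g$ on $\mathcal T$, (10) gives $P|\Delta g|\le C\Omega_0^2P|g|$.

Partition the torus into equal cubes $Q$ of side $r\asymp\Omega_0^{-1}(\log n)^{-1/d}$. By (9), $nP(Q)\ge c(\log n)^{d+3}$. By (12) and a union bound, with probability at least $1-n^{-2}$ we have $|P_n(Q)/P(Q)-1|\le1/\log n$ for every $Q$. We work on this event. Applying (10) to $\nabla\chi_{\Omega_0}$ gives $\sum_Q|Q|\operatorname{osc}_Qg\le Cr\Omega_0P|g|$. Since $r\Omega_0\to0$,

$$P_n|g|=(1+o(1))P|g|\qquad\text{uniformly in }g\in\mathcal T.\tag{14}$$

Put $\tau_i=(h_i^2-h^2)/2$. Its permitted range is $[-(1-\delta/2)\delta h^2,(1+\delta/2)\delta h^2]$. For $g\in\mathcal T$ we have $K_{h_i}*g=e^{\tau_i\Delta}K_h*g$, so

$$\langle\hat f_{\mathbf h},g\rangle=P_n(K_h*g)+\Phi_\tau(\Delta K_h*g),\qquad\Phi_\tau(w)\triangleq\frac1n\sum_{i=1}^n\sum_{j\ge1}\frac{\tau_i^j}{j!}\Delta^{j-1}w(X_i).$$

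Write $\Phi_\tau=L_\tau+M_\tau$, where $L_\tau$ is the term $j=1$. By (14), $\|L_\tau\|_*\le(1+o(1))\|\tau\|_\infty$. If $\|\tau\|_\infty,\|\tau'\|_\infty\le2\delta h^2$, then

$$\|M_\tau-M_{\tau'}\|_*\le2\|\tau-\tau'\|_\infty\sum_{j\ge1}\frac{(C\delta\log^2n)^j}{j!}=o(1)\|\tau-\tau'\|_\infty.$$

Thus $\|\Phi_\tau\|_*\le(1+\eta)\delta h^2$ for every permitted $\tau$. The Hahn–Banach theorem in $L^1(P)$ gives $u$ with $|u|\le(1+\eta)\delta h^2f$ and $\Phi_\tau(w)=\int uw$ on $\mathcal T$.

For the converse, let $\Psi(w)=\int uw$, so that $\|\Psi\|_*\le(1-\eta)\delta h^2$. By (14) and Hahn–Banach in $L^1(P_n)$, every functional $\Psi'$ on $\mathcal T$ equals some $L_\tau$ with $\|\tau\|_\infty\le(1+o(1))\|\Psi'\|_*$. Start from $\tau^0=0$, and let $\tau^{j+1}-\tau^j$ represent $\Psi-\Phi_{\tau^j}$ in this way. The new residual is $M_{\tau^j}-M_{\tau^{j+1}}$, so the residuals decrease geometrically with ratio $o(1)$. The iterates satisfy $\|\tau^j\|_\infty\le(1-\eta/2)\delta h^2$ and converge to a permitted $\tau$ with $\Phi_\tau=\Psi$.

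In both directions, the two functions in (13) have equal Fourier coefficients for $|k|\le\Omega_0$. Their other coefficients are bounded by $Ce^{-h^2|k|^2/4}$, and contribute at most $Ch^{-d}e^{-(\log n)^2/4}\le n^{-2}$ to the squared norm. □

This leads us to the *residual variance*

$$V(h,t)\triangleq\min_{|u|\le tf}\|K_h*(\xi+\Delta u)\|^2.$$

It is a squared distance to a compact convex set, so separation gives

$$V(h,t)^{1/2}=\sup_{\|g\|\le1}\big\{\xi(K_h*g)-tP|\Delta K_h*g|\big\}.\tag{15}$$

**Lemma 1** Under Assumption 1, $\operatorname{Var}[V(h,t)^{1/2}]=O(1/n)$. Hence any limit of $\mathbb EV(h,t)/\rho$ in $[0,\infty]$ is also the limit of $V(h,t)/\rho$ in probability.

*Proof.* Apply the one-sided Efron–Stein inequality to (15), and use $(K_h*g)^2\le K_h*g^2$. The variance is at most

$$\frac2n\,\mathbb E\sup_{\|g\|\le1}(P_n+P)(K_h*g)^2\le\frac2n\big(\mathbb E\|K_h*P_n\|_\infty+\|f\|_\infty\big).$$

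The norm $\|K_h*P_n\|_\infty$ is bounded on the event used in Theorem 1, and is always at most $Ch^{-d}\le Cn$. This proves the first statement. The second follows because $n\rho\to\infty$. □

## 4 CONVERGENCE RATE OF RESIDUAL VARIANCE

Without the constraint, $u=(-\Delta)^{-1}\xi$ would remove all the noise. The part of this field at frequencies of order $T$ has variance of order $T^{d-4}/n$. Low frequencies therefore obstruct the cancellation when $d\le3$, high frequencies when $d\ge5$, and all scales together when $d=4$. We abbreviate $V(h,t)$ to $V$.

**Theorem 2** Suppose Assumption 1 holds and $d\le3$. Then the limit (5) exists in $(0,\infty)$, and

$$\mathbb EV/\rho\to\kappa_dJ_f(\theta^2a)^{-d/(4-d)}.$$

*Proof.* Put $\ell=(nt^2)^{1/(4-d)}=(\theta^2a)^{1/(4-d)}\delta^{1/2}$. Then $\ell\to0$ and $h/\ell\to0$, and the claim is $n\ell^d\,\mathbb EV\to\kappa_dJ_f$.

Let $V_A(t)=\inf_{|u|\le tf}\|A*\xi+\Delta u\|^2$. Convolution with $K_h$ is a contraction, $K_h*f=(1+o(1))f$ uniformly, and $\|K_h*(\xi-\chi_{\Omega_0}*\xi)\|\le1/n$. Consequently,

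$$V_{K_h*\chi_{\Omega_0}}\big((1+o(1))t\big)^{1/2}-1/n\le V^{1/2}\le V_{\chi_{\Omega_0}}(t)^{1/2}+1/n.$$

It suffices to treat $V_A(t')$ for these two choices of $A$ and for $t'\sim t$. On the torus of side $1/\ell$, set

$$\zeta_n(x)=(n\ell^d)^{1/2}(A*\xi)(\ell x),\qquad p_n(x)=(t'/t)f(\ell x).$$

By the choice of $\ell$, the quantity $n\ell^dV_A(t')$ is the infimum of the spatial average of $(\zeta_n+\Delta u)^2$ over $|u|\le p_n$.

*Step 1: a moment bound.* Let $\zeta$ be $\zeta_n$ or $\dot W$. Write $\zeta=\zeta^0-\Delta Y$ with $Y=\sum_{j\ge1}Y_j$. Here $\zeta^0$ and $Y_j$ are obtained from $\zeta$ by the Fourier multipliers $\chi(k)$ and $|k|^{-2}\{\chi(2^{-j}k)-\chi(2^{1-j}k)\}$. Use (10), (12) and $\Omega_0^d\le n$ for $\zeta_n$, and Gaussian moments for $\dot W$. For each $r$ and each multi-index $\alpha$, uniformly in $x$ and $n$,

$$(\mathbb E|\partial^\alpha Y_j(x)|^r)^{1/r}\le C2^{j(|\alpha|+d/2-2)},\qquad\mathbb E|\partial^\alpha\zeta^0(x)|^r\le C.\tag{16}$$

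Take a smooth, compactly supported $\varphi$ with $|\varphi|\le1$ and $\varphi(y)=y$ for $|y|\le1/2$. Let $c_j=c2^{-j/4}$ and $u=\sum_jc_j\varphi(Y_j/c_j)$. A small $c$ makes $|u|$ smaller than any prescribed positive constant. Moreover,

$$|\zeta+\Delta u|\le|\zeta^0|+C\sum_j\mathbf 1\{|Y_j|>c_j/2\}\big(|\Delta Y_j|+|\nabla Y_j|^2/c_j\big).$$

By (16) and $d\le3$, the last bracket has $L^r$ norm $O(2^{2j})$, while the event has probability $O(2^{-Mj})$ for every $M$. Hölder's inequality gives $\sup_x\mathbb E(\zeta+\Delta u)^4(x)\le C$. It follows that $\mathbb EV\le C\rho$. It also follows that the local energies $N$ used below have mean $O(|Q|)$, and are uniformly integrable for cubes of a fixed size.

The energy $N$ is superadditive over disjoint subcubes. By stationarity, the limit (5) exists and equals the supremum over $D$, which is finite. For a nonzero $g\in C_c^\infty(Q)$, we have $\|g\|N(\dot W,Q,1)^{1/2}\ge|\dot W(g)|-\|\Delta g\|_1$. The right side is positive with positive probability, so $\kappa_d>0$. For constants $z,p>0$, rescaling space by $(p^2/z)^{1/(4-d)}$ gives

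$$D^{-d}\,\mathbb EN\big(\sqrt z\,\dot W,(0,D)^d,p\big)\to\kappa_dz(p^2/z)^{-d/(4-d)}.\tag{17}$$

*Step 2: localization.* For a lower bound, take disjoint cubes $Q_i$ of side $D$ on a grid of spacing $D+o(1)$. The total energy is at least $\sum_iN(\zeta_n,Q_i,p_n)$.

For an upper bound, take overlapping cubes of side $D$ on a grid of spacing $D-\sqrt D+o(1)$. Choose a partition of unity $(\phi_i)$, with $\phi_i$ supported in $Q_i$ at distance at least one from its boundary, and $|\nabla\phi_i|+|\Delta\phi_i|\le CD^{-1/2}$. Let $u_i$ be the local minimizers, which exist by weak compactness, and put $v_i=u_i-Y$. Then $u=\sum\phi_iu_i$ satisfies $|u|\le p_n$, and

$$\zeta_n+\Delta u=\sum_i\phi_i(\zeta_n+\Delta u_i)+\sum_i(2\nabla\phi_i\cdot\nabla v_i+v_i\Delta\phi_i).$$

By convexity, the first sum has squared norm at most $\sum_iN(\zeta_n,Q_i,p_n)$. For the second, use the interior estimate

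$$\int_{\operatorname{supp}\phi_i}|\nabla v_i|^2\le C\int_{Q_i}\big(v_i^2+(\Delta v_i)^2\big).$$

Here $|v_i|\le C+|Y|$ and $\Delta v_i=(\zeta_n+\Delta u_i)-\zeta^0$. By Step 1, the second sum has expected mean square $O(1/D)$.

*Step 3: the local limit.* Fix $D$, and let $\ell y_n\to x_0$. On $[0,D]^d$, the pair $(\zeta^0,Y)(y_n+\cdot)$ converges weakly, in the uniform norm, to the corresponding pair for $\sqrt{f(x_0)}\dot W$. Indeed, the Lyapunov central limit theorem applies to finitely many bands at finitely many points, since $n\ell^d\to\infty$ and $h/\ell\to0$. By (16), the remaining bands are uniformly small, and all $L^r$ norms of the increments are $O(|x-x'|^{1/2})$. Kolmogorov's criterion gives tightness.

Now $N^{1/2}=\inf\{\|\zeta^0+\Delta v\|_{L^2(Q)}:|v+Y|\le p\}$. This is Lipschitz in $\zeta^0$, and a uniform change of $Y$ by $\epsilon$ is absorbed by changing $p$ by $\epsilon$. Apply the Skorokhod representation and uniform integrability. For each $\eta\in(0,1)$, all limit points of $\mathbb EN(\zeta_n,y_n+(0,D)^d,p_n)$ lie between the two numbers

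$$\mathbb EN\big(\sqrt{f(x_0)}\dot W,(0,D)^d,(1\pm\eta)f(x_0)\big).$$

Sum over the cubes of Step 2, using the uniform bound of Step 1. Let $n\to\infty$, then $D\to\infty$, then $\eta\to0$. By (17), both bounds tend to $\kappa_d\int f^{1-d/(4-d)}=\kappa_dJ_f$. □

From dimension four onward, the residual variance has a sharp threshold. For $d=4$ we use two published results.

- **Gaussian maxima** (Ding et al. 2017, Theorem 1.2). Suppose centered Gaussian fields on $\{1,\ldots,M\}^d$ have covariances $\log(M/(1\vee|i-j|))+O(1)$, uniformly. Then their maximum divided by $\log M$ tends to $\sqrt{2d}$ in probability.
- **Gaussian approximation** (Chernozhukov et al. 2017, Proposition 2.1). Take $n$ i.i.d. centered vectors in $\mathbb R^p$ whose coordinates have unit variance and are bounded by $B$. On rectangles, the law of their normalized sum differs from the Gaussian law with the same covariance by at most $C(B^2\log^7(pn)/n)^{1/6}$.

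**Theorem 3** Suppose Assumption 1 holds and $d=4$. Then $\mathbb EV/\rho\to0$ if $\theta^2a>a_*$, and $\mathbb EV/\rho\to\infty$ if $\theta^2a<a_*$.

*Proof.* Put $b=\theta^2a$, so that $nt^2=b\lambda^2$. Note that $\log(\delta^{1/2}/h)\sim\lambda$. Let $\psi$ be $\chi$ or $e^{-|k|^2/2}$, and let $\delta^{-1/2}\le T<\Omega$ with $\log(\Omega/T)\sim\lambda$. The function $\varpi(k)=-k\cdot\nabla\psi(k)/|k|^2$ is Schwartz. Define

$$\Gamma=\int_T^\Omega r^{-3}\varpi_r\,dr,\qquad Y=\Gamma*\xi.$$

Then $-\Delta\Gamma=\psi_\Omega-\psi_T$, and (10) gives

$$|\Gamma(x)|\le C_M(|x|+1/\Omega)^{-2}(1+T|x|)^{-M}.\tag{18}$$

We claim that, for $x,x'$ within distance $1/T$ of $x_0$,

$$n\operatorname{Cov}(Y(x),Y(x'))=\frac{f(x_0)}{8\pi^2}\log\frac{r_0}{T}+O(1),\qquad r_0=\frac1{|x-x'|+1/\Omega}.\tag{19}$$

By (18), the centering terms are $O(1)$, and replacing $f$ by $f(x_0)$ costs $O(\lambda/T)=O(1)$. It remains to evaluate $\sum_k\mathcal F\Gamma(k)^2\cos(k\cdot(x-x'))$. By (10), a smooth dyadic piece at frequency $r\ge r_0$ contributes $O(r_0/r)$. The frequencies below $T$ contribute $O(1)$. Between $T$ and $2r_0$, the summand is $|k|^{-4}\{1+O(|k|^2/r_0^2+T^2/|k|^2)\}$. Its sum is $(8\pi^2)^{-1}\log(r_0/T)+O(1)$, which proves (19).

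*Upper bound.* Suppose $\pi^2bm>1$. Take $\psi=\chi$, $T=\delta^{-1/2}$ and $\Omega=\lambda/h$, and let $u$ be $Y$ clipped at $\pm tf$. Then

$$K_h*(\xi+\Delta u)=K_h*\chi_T*\xi+K_h*(\xi-\chi_\Omega*\xi)-\Delta K_h*(Y-u).$$

The first term has expected squared norm $O(T^4/n)=o(\rho)$. So does the second, by (9) and (11). The summands of $Y(x)$ are bounded by $B=C\Omega^2/n$, and $Bt/\operatorname{Var}Y(x)=O(\delta\lambda)\to0$. Thus (12) and (19) give

$$\mathbb P(|Y(x)|>tf(x))\le e^{-(4\pi^2bm-o(1))\lambda}.$$

By Hölder's inequality and (9), for any $\eta\in(0,1)$ the third term has expected squared norm at most

$$C_\eta\frac{\lambda}{nh^4}e^{-(1-\eta)(4\pi^2bm-o(1))\lambda}\le\rho\,e^{(4-4(1-\eta)\pi^2bm+o(1))\lambda}.$$

This is $o(\rho)$ when $\eta$ is small.

*Lower bound.* Suppose $\pi^2bm<1$. Take the Gaussian $\psi$, with $T=\lambda\delta^{-1/2}$ and $\Omega=1/(2h)$. Then $\Gamma=K_h*\Gamma_0$, where $\Gamma_0=\int_T^\Omega r^{-3}K_{(r^{-2}-h^2)^{1/2}}dr$ also satisfies (18). Let $u$ attain $V$, and put $e=K_h*(\xi+\Delta u)$. We have

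$$Y=\Gamma_0*e+K_{2h}*u-K_{1/T}*u.$$

Fix a small $\eta>0$. Inside $\{f<m+\eta\}$, choose at least $c_\eta T^4$ cubes $Q$ of side $\eta/T$, at mutual distances at least $1/T$. On each cube, $|K_{2h}*u|\le(m+2\eta)t$, and the oscillation of $K_{1/T}*u$ is at most $C\eta t$. By (18) and Cauchy–Schwarz,

$$|\Gamma_0*e(x)|^2\le C\lambda\int e(z)^2(1+T|x-z|)^{-5}dz.$$

Summing the suprema over the cubes gives

$$C\lambda V\ge\sum_Q\big(\operatorname{osc}_QY-2(m+C\eta)t\big)_+^2.$$

Restrict $Y$ to a grid of mesh $h$ in $Q$. It has $M=\lfloor\eta/(Th)\rfloor$ points per side, and $\log M\sim\lambda$. By (19), the result on Gaussian maxima applies, after scaling, to the Gaussian vector with the same covariance. The Gaussian approximation applies with $B=Ch^{-2}$, because $B^2\log^7(M^4n)/n\le C\delta^2\log^7n\to0$. Apply both results to $Y$ and to $-Y$. Uniformly in $Q$, with probability tending to one,

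$$\operatorname{osc}_QY\ge(2-\eta)\frac\lambda\pi\sqrt{m/n}.$$

On the other hand, $2mt=2m\lambda\sqrt{b/n}$. For small $\eta$, each summand therefore has mean at least $c\lambda^2/n$. Hence $\mathbb EV\ge cT^4\lambda/n=c\lambda^3\rho$. □

For $d\ge5$ we need two complements to (12), for sums of i.i.d. centered terms bounded by $B$.

- **Lower tail bound** (Kolmogorov; see Ledoux and Talagrand 1991, Lemma 8.1). If $x^2/\operatorname{Var}Z\to\infty$ and $Bx/\operatorname{Var}Z\to0$, then $\log\mathbb P(Z>x)\sim-x^2/(2\operatorname{Var}Z)$.
- **Suprema** (Bousquet 2002). If $M$ is the supremum of a separable family of such sums with variances at most $v_0$, then $\mathbb P(M>\mathbb EM+x)\le\exp\{-x^2/(2v_0+4B\,\mathbb EM+2Bx/3)\}$.

**Theorem 4** Suppose Assumption 1 holds and $d\ge5$. Then $\mathbb EV/\rho\to0$ if $\theta^2a^{d/4}>a_*^{d/4}$, and $\mathbb EV/\rho\to\infty$ if $\theta^2a^{d/4}<a_*^{d/4}$.

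*Proof.* Put $S=\sqrt\lambda/h$ and $b=\theta^2a^{d/4}$, so that $nt^2=b\lambda S^{d-4}$. Define

$$\Lambda(\omega)=\frac{bm\,\omega^{4-d}}{2\sigma_d^2},\qquad I=\min_{\omega>0}\{\omega^2+\Lambda(\omega)\}=\frac{d-2}{d-4}\Big(\frac{(d-4)bm}{4\sigma_d^2}\Big)^{2/(d-2)}.$$

By (7), the two cases are $I>\gamma$ and $I<\gamma$. We identify functions on the torus with periodic functions on $\mathbb R^d$.

*Step 1: a variance formula.* Let $v$ be a real Schwartz function on $\mathbb R^d$ with spectrum in $|k|\le\omega S$, with $\|v\|_1\le1$, and with $\int|x-y||v(x)|dx\le C_0/S$. Let $\Gamma_v$ be the mean-zero function on the torus with coefficients $\mathcal Fv(k)/|k|^2$. For fixed $\omega$ and $C_0$, uniformly in $v$ and $y$,

$$\operatorname{Var}\xi(\Gamma_v)=\big(f(y)\mathcal Q(v)S^{4-d}+o(1)\big)\frac{t^2}{b\lambda},\qquad\mathcal Q(v)S^{4-d}\le\sigma_d^2\omega^{d-4}.\tag{20}$$

The inequality is (6) after scaling. For the equality, translate so that $y=0$. Then $|\mathcal Fv|\le1$ and $|\nabla\mathcal Fv|\le C_0/S$. For a fixed $k_0$, consider $\mathcal F(\Gamma_v^2)(k_0)=\sum_k\mathcal F\Gamma_v(k)\mathcal F\Gamma_v(k_0-k)$. The terms with $|k|\le\epsilon S$ contribute $O((\epsilon S)^{d-4})$. The others approximate the corresponding part of $\mathcal Q(v)$ with error $O_\epsilon(S^{d-5})$. Hence $\mathcal F(\Gamma_v^2)(k_0)=\mathcal Q(v)+o(S^{d-4})$.

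Approximating $f$ uniformly by trigonometric polynomials gives $P\Gamma_v^2=f(0)\mathcal Q(v)+o(S^{d-4})$. Also $P\Gamma_v=O(1)$, since the Green function of the torus is integrable. This proves (20). The summands of $\xi(\Gamma_v)$ are bounded by $CS^{d-2}/n=O(\delta t)=o(t/\lambda)$. Consequently the terms involving $B$ in the tail bounds are negligible at levels of order $t$.

*Step 2: the case $I>\gamma$.* Fix a small $\eta>0$. Put $q=\lceil3/\eta\rceil$, $\Omega=(q+1)\eta S$ and $Y=(-\Delta)^{-1}\chi_\Omega*\xi$. By (12), each $L^r$ norm of $Y(x)$ is $O(t/\sqrt\lambda)$.

Let $\alpha$ be the dilate of a fixed band-limited Schwartz probability density, with spectrum in $|k|\le\eta S$. Let $\beta(x)=cS^d(1+S|x|)^{-d-1}$ be a probability density, and put $\tilde\alpha=\alpha+\eta\beta$. For $1\le j\le q$, define

$$M_j(y)=\sup_w\int_{\mathbb R^d}Y(x)\alpha(x-y)w(x)\,dx.$$

The supremum is over real trigonometric polynomials $w$ with frequencies $|k|\le j\eta S$ and $\int\tilde\alpha(x-y)|w(x)|dx\le1$.

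For such $w$, the function $v=\alpha(\cdot-y)w$ satisfies $\int(1+S|x-y|)^{d+1}|v|\le C_\eta$. It meets the conditions of Step 1 with $\omega=(j+1)\eta$, and $\int Yv=\xi(\Gamma_v)$. Since $Y=\chi_{2\Omega}*Y$, we have $|Y|\le C\beta*|Y|$. Together with $(1+S|x-y|)^{-d-1}\beta(x-z)\le\beta(y-z)$, this gives $M_j(y)\le C_\eta(\beta*|Y|)(y)$. Thus $\mathbb EM_j(y)=o(t)$, and Bousquet's inequality yields

$$\mathbb P\big(M_j(y)>(1-2\eta)tf(y)\big)\le\exp\{-(1-2\eta)^2\Lambda((j+1)\eta)\lambda+o(\lambda)\}.\tag{21}$$

Let $j(y)$ be the largest $j\le q$ with $M_j(y)\le(1-2\eta)tf(y)$, or zero if there is none. In (15), put $w=-\Delta K_h*g$, and let $w^j$ be the part of $w$ with frequencies $|k|>j\eta S$. Then $w^0=w$ and $\|w^j\|\le C\lambda h^{-2}e^{-(j\eta)^2\lambda/2}$. Applying the definition of $M_{j(y)}$ to $w-w^{j(y)}$ gives

$$\int Y\alpha(\cdot-y)w\le(1-2\eta)tf(y)\int\tilde\alpha(\cdot-y)|w|+\int(|Y|+Ct)\,\tilde\alpha(\cdot-y)|w^{j(y)}|.$$

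Integrate over $y\in\mathbb T^d$. The left side becomes $\langle K_h*\chi_\Omega*\xi,g\rangle$. For large $n$, the first term on the right becomes at most $tP|w|$. Therefore (15) gives

$$V^{1/2}\le\|K_h*(\xi-\chi_\Omega*\xi)\|+C\lambda h^{-2}\sum_{j=0}^qe^{-(j\eta)^2\lambda/2}D_j,$$

where $D_j=\|(|Y|+Ct)(\tilde\alpha*\mathbf 1\{j(\cdot)=j\})\|$. The inequalities of Jensen and Hölder give $\mathbb ED_j^2\le C_\eta t^2\sup_y\mathbb P(j(y)=j)^{1-\eta}$.

Since $q\eta\ge3$ and $\gamma<4$, (9) and (11) show that the first term and the term $j=q$ contribute $o(\rho)$ to $\mathbb EV$. For $j<q$, apply (21) to $M_{j+1}$. We obtain

$$\mathbb EV\le o(\rho)+\delta^2e^{-(I_\eta-o(1))\lambda},\qquad I_\eta=\inf_{\omega\ge0}\{\omega^2+(1-5\eta)\Lambda(\omega+2\eta)\}.$$

As $\eta\to0$, $I_\eta\to I>\gamma$. By (9), $\mathbb EV=o(\rho)$.

*Step 3: the case $I<\gamma$.* Let $\omega$ attain $I$, and fix a small $\eta>0$. Constants multiplying $\eta$ in exponents will not depend on $\eta$. By dilating a near maximizer in (6), choose $v$ as in Step 1, with $y=0$ and $\mathcal Q(v)\ge(1-\eta)\sigma_d^2(\omega S)^{d-4}$. Put

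$$\bar Y=\Gamma_v*\xi,\qquad Y=\bar Y-K_h*\bar Y=\Gamma_1*\xi,\qquad\Gamma_1=v*\int_0^hrK_r\,dr.$$

Then $\|\Gamma_1\|_1\le h^2/2$. The variance of $K_h*\bar Y(x)$ is $O(h^{4-d}/n)=o(t^2/\lambda)$. So (20) also describes $\operatorname{Var}Y(x)$, and by (12), $\mathbb P(|K_h*\bar Y(x)|>\eta t)=O(e^{-M\lambda})$ for every $M$.

Let $U=\{f<m+\eta\}$. For $x\in U$ and any level between $mt$ and $(m+5\eta)t$, each of $\pm Y(x)$ exceeds that level with probability $e^{-(\Lambda(\omega)+O(\eta))\lambda}$. Let $\varphi$ be zero below $(m+4\eta)t$, one above $(m+5\eta)t$, and linear in between. Define

$$w(x)=\mathbf 1_U(x)\Big[\frac{\varphi(Y(x))}{\mathbb E\varphi(Y(x))}-\frac{\varphi(-Y(x))}{\mathbb E\varphi(-Y(x))}\Big].$$

On $U$ we have $\mathbb Ew=0$, $\mathbb E|w|=2$ and $wY\ge(m+4\eta)t|w|$. Both $|w|$ and $\mathbb Ew^2$ are at most $e^{(\Lambda(\omega)+C\eta)\lambda}$.

We next bound the Fourier coefficients of $w$. Replacing $X_1$ by an independent copy $X_1'$ changes $w(x)$ by at most

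$$\frac{e^{(\Lambda(\omega)+C\eta)\lambda}}{nt}\big(|\Gamma_1(x-X_1)|+|\Gamma_1(x-X_1')|\big).$$

A change occurs only if the other $n-1$ centered terms of $Y(x)$ sum to more than $mt$ in absolute value. That event is independent of $(X_1,X_1')$ and has probability at most $e^{-(\Lambda(\omega)-C\eta)\lambda}$. The Efron–Stein and Cauchy–Schwarz inequalities give, for every $k$,

$$\mathbb E|\mathcal Fw(k)|^2\le\frac{\|\Gamma_1\|_1^2}{nt^2}e^{(\Lambda(\omega)+C\eta)\lambda}\le h^de^{(\Lambda(\omega)+C\eta)\lambda}.\tag{22}$$

For small $\eta$ this tends to zero, because $h^d\le a\rho\le e^{-(\gamma-o(1))\lambda}$.

Let $u$ attain $V$, put $e=K_h*(\xi+\Delta u)$, and define the trigonometric polynomial $\Gamma_0$ by $K_h*\Gamma_0=\Gamma_v$. Then

$$\Gamma_0*e=Y+K_h*\bar Y-v*u+\mathcal Fv(0)\int u.$$

Multiply by $w$, integrate, and take expectations. The first term contributes at least $2|U|(m+4\eta)t$. In absolute value, the second contributes at most $2|U|\eta t+o(t)$ and the third at most $2|U|(m+2\eta)t$. The last is $o(t)$ by (22). Hence $\mathbb E\langle w,\Gamma_0*e\rangle\ge|U|\eta t$ for large $n$.

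Use (22) for $0<|k|\le1/h$, and Parseval's identity for $1/h<|k|\le\omega S$. This gives

$$\mathbb E\sum_k|\mathcal Fw(k)|^2|\mathcal F\Gamma_0(k)|^2\le Ch^4e^{(\Lambda(\omega)+C\eta)\lambda}+h^4e^{\omega^2\lambda}\,\mathbb E\|w\|^2\le h^4e^{(I+C\eta)\lambda}.$$

By Cauchy–Schwarz, $\mathbb EV\ge c_\eta\delta^2e^{-(I+C\eta)\lambda}$. For small $\eta$, (9) shows that $\mathbb EV/\rho\to\infty$. □

## 5 CONVERGENCE RATE OF DENSITY ESTIMATE

We now restore the bias and optimize over the common value $h$.

**Theorem 5** Suppose Assumption 1 holds and $f$ is nonconstant. For the Gaussian kernel on $\mathbb T^d$, with $\rho$ and $a_*$ given by (4) and (7),

$$\frac{\mathcal E_n(\delta)}\rho\to\frac{a_*R(\Delta f)}{\min(d,4)}\qquad\text{in probability}.$$

*Proof.* Here $h>0$ is arbitrary, and $h_a=(a\rho)^{1/4}$. Let

$$W(h)=\min_{\mathbf h\in\mathcal H(h,\delta)}\|\hat f_{\mathbf h}-K_h*f\|^2.$$

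For $h'>h$, convolution with $K_{(h'^2-h^2)^{1/2}}$ is a contraction. It maps $K_h*f$ to $K_{h'}*f$, and it maps bandwidths in $\mathcal H(h,\delta)$ to bandwidths in $\mathcal H(h',\delta)$. Thus $W$ is nonincreasing.

Apply Theorem 1, Lemma 1 and Theorems 2–4 with $\theta=1\pm\eta$, and let $\eta\to0$. We obtain $W(h_a)/\rho\to\nu(a)$ in probability. For $d\le3$, $\nu(a)=\kappa_dJ_fa^{-d/(4-d)}$. For $d\ge4$, $\nu(a)=\infty$ when $a<a_*$ and $\nu(a)=0$ when $a>a_*$.

For each fixed $k$, all $h$ and all $\mathbf h\in\mathcal H(h,\delta)$,

$$|\mathcal F(\hat f_{\mathbf h}-K_h*f)(k)|\le|\mathcal F\xi(k)|+C_k\delta\min(h^2,1),\tag{23}$$

and $\mathcal F\xi(k)=O_P(n^{-1/2})=o_P(\rho^{1/2})$. Choosing $k\ne0$ with $\mathcal Ff(k)\ne0$ gives, uniformly,

$$\|\hat f_{\mathbf h}-f\|\ge c\min(h^2,1)-O_P(n^{-1/2}).\tag{24}$$

As $h\to0$, $K_h*f-f=\frac12h^2(\Delta f+o(1))$ in $L^2$. Approximate $\Delta f$ by a trigonometric polynomial and apply (23) to the cross term. For any fixed $A$, we get

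$$\|\hat f_{\mathbf h}-f\|^2=\tfrac14h^4R(\Delta f)+\|\hat f_{\mathbf h}-K_h*f\|^2+o_P(\rho),\tag{25}$$

uniformly over choices with $h^4\le A\rho$ and $\|\hat f_{\mathbf h}-K_h*f\|^2\le A\rho$.

Let $C_*=\inf_{a\ne a_*}\{aR(\Delta f)/4+\nu(a)\}$. Evaluating (25) at minimizers for $W(h_a)$ gives $\mathcal E_n(\delta)/\rho\le C_*+o_P(1)$.

Conversely, by (24) there is an $A$ such that, with probability tending to one, every choice with squared error at most $(C_*+1)\rho$ lies in the range of (25). Take a finite grid of mesh $\epsilon$ that covers $(0,A]$ and avoids $a_*$. If $a$ is a grid point and $h^4/\rho\in(a-\epsilon,a]$, monotonicity of $W$ gives

$$\|\hat f_{\mathbf h}-f\|^2/\rho\ge(a-\epsilon)R(\Delta f)/4+W(h_a)/\rho-o_P(1).$$

Letting $\epsilon\to0$ gives $\mathcal E_n(\delta)/\rho\ge C_*-o_P(1)$.

For $d\ge4$, $C_*=a_*R(\Delta f)/4$. For $d\le3$, differentiation shows that the minimum is at $a_*$ and equals $a_*R(\Delta f)/d$. □

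For example, in dimension four,

$$\mathcal E_n(\delta)=(1+o_P(1))\,\frac{R(\Delta f)}{4\pi^2\min f}\cdot\frac{\log^2(\delta n^{1/4})}{n\delta^2}.$$

The last theorem determines how much of this gain is available without knowing $f$. For $s>2$ and $L>1$, let $\mathcal D_s(L)$ be the set of densities such that $f\ge1/L$, the partial derivatives of order at most two are continuous and bounded by $L$, and $\sum_k|k|^{2s}|\mathcal Ff(k)|^2\le L^2$.

**Theorem 6** Suppose $\delta$ satisfies Assumption 1, $s>2$ and $L>1$. With the infimum taken over all data-driven rules with values in $\mathcal H_\delta$,

$$\inf_{\hat{\mathbf h}}\sup_{f\in\mathcal D_s(L)}\mathbb E\|\hat f_{\hat{\mathbf h}}-f\|^2\asymp n^{-2s/(2s+d)}+\rho,$$

and Algorithm 1 attains this order. If also $n^{-2s/(2s+d)}=o(\rho)$, then Algorithm 1 satisfies $\|\hat f_{\hat{\mathbf h}}-f\|^2/\mathcal E_n(\delta)\to1$ in probability for every nonconstant $f\in\mathcal D_s(L)$.

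*Proof.* The pilot has Fourier multiplier $1-(1-e^{-g^2|k|^2/2})^q$. Its squared bias is $O(g^{2s})$ and its integrated variance is $O(1/(ng^d))$. So its risk is $O(n^{-2s/(2s+d)})$, uniformly on $\mathcal D_s(L)$. The triangle inequality gives

$$\mathcal E_n(\delta)^{1/2}\le\|\hat f_{\hat{\mathbf h}}-f\|\le\mathcal E_n(\delta)^{1/2}+2\|\tilde f-f\|+1/n.\tag{26}$$

Together with Theorem 5, this proves the last assertion.

For the uniform upper bound, take $\theta=1/2$ and a sufficiently large $a=a(d,L)$. We use Theorem 1, Step 1 of Theorem 2, and the upper bounds in Theorems 3 and 4 with $m$ replaced by $1/L$. These arguments depend on $f$ only through its upper and lower bounds and its Lipschitz constant. Hence $\mathbb EV\le C\rho$ uniformly on $\mathcal D_s(L)$. Off the event of Theorem 1, we still have $\mathcal E_n(\delta)\le\|f-1\|^2$. Therefore

$$\mathbb E\,\mathcal E_n(\delta)\le C(h_a^4+\mathbb EV+n^{-2})\le C\rho,$$

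and (26) gives the upper bound.

Theorem 5, applied to one nonconstant member of the class, gives the lower bound $c\rho$. The lower bound $cn^{-2s/(2s+d)}$ is the classical one for arbitrary estimators. It follows from Assouad's lemma (Tsybakov 2009, Chapter 2), applied to the uniform density plus disjoint mean-zero bumps of width $g$ and height $cg^s$. These alternatives lie in $\mathcal D_s(L)$ because $s>2$ and $L>1$. □

Table 1 lists the smallest order of $\delta$ for which the unrestricted minimax rate $n^{-2s/(2s+d)}$ is attained. It is obtained by solving $\rho\asymp n^{-2s/(2s+d)}$, which forces $\lambda\asymp\log n$.

Table 1: Perturbation needed for the minimax rate on $\mathcal D_s(L)$, among sequences $\delta$ satisfying Assumption 1.

| | $d\le3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| Attainable smoothness | all $s>2$ | all $s>2$ | $2<s<2d/(d-4)$ |
| Smallest order of $\delta$ | $n^{-2/(2s+d)}$ | $n^{-1/(s+2)}\log n$ | $n^{-\frac{2d-s(d-4)}{4(2s+d)}}(\log n)^{(d-2)/4}$ |

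With four derivatives, the smoothness assumed by Li et al. (2023), such perturbations attain the minimax rate exactly when $d\le7$. On the circle, a relative perturbation of order $n^{-2/9}$ is necessary and sufficient to improve the worst-case mean integrated squared error from $n^{-4/5}$ to $n^{-8/9}$.

The obstruction for $d\ge5$ persists beyond the upper limit on $\delta$ in Assumption 1. Inequality (24) holds whenever $\delta\to0$, and positivity of the kernel gives $\|\hat f_{\mathbf h}\|^2\ge c/(nh^d)$. A bounded error thus requires $h\ge cn^{-1/d}$. For nonconstant $f$, it follows that $\mathcal E_n(\delta)\ge cn^{-4/d}$ with probability tending to one, however slowly $\delta$ vanishes.

## 6 CONCLUSION

For the Gaussian kernel and positive smooth densities on the torus, we have found the exact first-order value of bandwidth perturbation in the range $n^{-2/(d+4)}\ll\delta\le(\log n)^{-d-2}$. In dimensions up to four, asymptotically equal bandwidths give a nonnegative kernel the convergence rate of a kernel of any prescribed order. In higher dimensions they do so only below the smoothness $2d/(d-4)$.

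The results are asymptotic, and we have not studied finite-sample performance or the cost of the optimization in Algorithm 1. Other open problems are the numerical values of $\kappa_d$ and $\sigma_d$, the boundary case $\delta\asymp n^{-2/(d+4)}$, other kernels, and densities on $\mathbb R^d$, whose tails may change the rates.
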